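# A Short Convergence Proof for Nonmonotone Curvilinear Line Search Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ferris, Lucidi and Roma showed that every limit point of their nonmonotone curvilinear line search algorithm satisfies the second order necessary conditions. They assume a twice continuously differentiable objective, a compact initial level set and three qualitative conditions on the search directions. We give a short, self-contained proof of their entire convergence theorem under the same assumptions. It avoids the usual backward induction on function values and rests on one dichotomy for a single step of the method. The clause on finite termination needs a stopping test that also examines the Hessian; the assertions on infinite runs hold with the original test as well.

## 1 Introduction

Our subject is the problem

$$\min_{x\in\mathbb R^n} f(x),$$

where $f$ is twice continuously differentiable, with gradient $g$ and Hessian $H$. The points that satisfy the second order necessary conditions form the set

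$$S=\{x \mid g(x)=0,\ H(x)\text{ is positive semidefinite}\}.$$

McCormick [10] and Moré and Sorensen [11] obtained limit points in $S$ by searching along a curve built from a descent direction and a direction of negative curvature. Ferris, Lucidi and Roma [5] combined this search with the nonmonotone stabilization of Grippo, Lampariello and Lucidi [6, 7]. Their algorithm compares trial values with the largest of up to $M+1$ stored values, and it takes short steps without evaluating $f$. Related second order methods appear in [4, 9, 13].

The main result of [5], Theorem 3.4 there, is proved along the lines of [6, 7]. One selects the iterates at which the reference values are attained and runs an induction backwards from them, showing simultaneously that steps vanish and that function values converge. Both limits are then transferred to the whole sequence, and a further analysis of the line search gives stationarity. The proofs of two lemmas and of the assertion on local maxima are referred to [7]. This induction is still a standard tool; see, for example, [8, Lemma 3.7].

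Our aim is to prove the theorem without it. Suppose that $x_k\to y$ along a subsequence. Then, along that subsequence:

- if $y\in S$, the next iterate also tends to $y$;
- if $y\notin S$, the next function value is eventually stored and lies below the limit of the reference values.

The second alternative cannot occur $M+1$ times in a row, because the memory would then contain only values that are too low. So among the limits of $M+1$ consecutive iterates one lies in $S$, and the later ones coincide with it. This proves stationarity directly. Vanishing steps and convergent function values, which are the laborious part of [5], follow as consequences.

The closest earlier idea known to us is due to Dai [3]. For a first order method with a Lipschitz gradient and directions satisfying $g^Td\le -c_1\|g\|^2$ and $\|d\|\le c_2\|g\|$, he finds one small gradient in each block of iterations and carries it forward by an estimate $\|g(x_{k+1})\|\le c\|g(x_k)\|$. The same device is used for a nonsmooth problem in [2]. That estimate is unavailable here, since the conditions of [5] contain no rates and the method is designed to leave saddle points. The first alternative above is a qualitative, second order substitute for it. Shifted subsequences also occur in [1]. The Taylor estimate for the curvilinear search goes back to [10, 11], the monotonicity of the reference values and the argument excluding maxima to [6, 7], and the argument for an isolated limit point is classical [12]. We prove everything that we use.

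Section 2 states the algorithm and its assumptions, Section 3 contains the proof, and Section 4 compares it with the original one.

## 2 The stabilization algorithm

We fix $x_0$ and assume that $\Omega_0=\{x\mid f(x)\le f(x_0)\}$ is compact. The iterates have the form

$$x_{k+1}=x_k+\alpha_k^2s_k+\alpha_kd_k,\qquad 0<\alpha_k\le1 .$$

We write $g_k=g(x_k)$, $H_k=H(x_k)$ and

$$\lambda_k=\min\{0,\lambda_{\min}(H_k)\},\qquad q_k=-g_k^Ts_k-\tfrac12 d_k^TH_kd_k .$$

The requirements of [5] on the directions are the following.

**Condition 1.** *The sequences $\{s_k\}$ and $\{d_k\}$ are bounded, $g_k^Ts_k\le0$ and $g_k^Td_k\le 0$. If $g_k^Ts_k\to0$, then $s_k\to0$. If $g_k^T(s_k+d_k)\to0$, then $g_k\to0$.*

**Condition 2.** *If $\|s_k\|+\|d_k\|\to0$, then $g_k\to0$.*

**Condition 3.** *We have $d_k^TH_kd_k\le0$. If $d_k^TH_kd_k\to0$, then $\lambda_k\to0$ and $d_k\to0$.*

The method takes two kinds of steps. Line search steps use directions satisfying Conditions 1 and 3, and unit steps use directions satisfying Conditions 2 and 3.

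**Line search with reference value $F$**

**Data:** $\gamma\in(0,\frac12)$ and $0<\sigma_1<\sigma_2<1$.

**Step 1:** Adjust $s_k$ and $d_k$, if needed, so that Conditions 1 and 3 hold. Put $\alpha=1$.

**Step 2:** If $f(x_k+\alpha^2s_k+\alpha d_k)\le F-\gamma\alpha^2q_k$, return $\alpha_k=\alpha$.

**Step 3:** Multiply $\alpha$ by a number in $[\sigma_1,\sigma_2]$ and go to Step 2.

Two operations maintain the reference value. To *record* $x_k$ means to set $\ell=k$, $j=j+1$, $Z_j=f(x_k)$ and

$$F_j=\max_{0\le i\le m(j)}Z_{j-i},\qquad 0\le m(j)\le\min\{m(j-1)+1,M\}. \tag{1}$$

To *check* $x_k$ means to record it if $f(x_k)<F_j$. Otherwise the check *fails*, and we set $k=\ell$, returning to the last recorded point and its directions.

**Algorithm NMS**

**Data:** $x_0$, $\Delta_0>0$, $\beta\in(0,1)$, and integers $N\ge1$, $M\ge0$.

**Step 1:** Put $k=\ell=j=m(0)=0$, $\Delta=\Delta_0$ and $Z_0=F_0=f(x_0)$. The point $x_0$ counts as recorded.

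**Step 2:** If $x_k\in S$, stop.

**Step 3:** If $k=\ell+N$, check $x_k$. If this check fails, go to Step 5.

**Step 4:** Compute $s_k$ and $d_k$ satisfying Conditions 2 and 3. If $\|s_k\|+\|d_k\|\le\Delta$, take the *unit step* $x_{k+1}=x_k+s_k+d_k$, put $k=k+1$ and $\Delta=\beta\Delta$, and go to Step 2. Otherwise check $x_k$, unless Step 3 has just done so.

**Step 5:** Obtain $x_{k+1}$ by the line search with $F=F_j$. Put $k=k+1$, record $x_k$, and go to Step 2.

**Remark 2.1** This is the algorithm of [5], except that the test printed there stops as soon as $g(x_k)=0$. That test cannot give the claimed semidefiniteness at termination: for $f(x)=(x^2-1)^2$ and $x_0=0$, it stops with $H(x_0)=-4$. Every infinite run under the printed test is also an infinite run under ours, so the assertions on infinite runs below cover both versions.

**Remark 2.2** We apply the implications in Conditions 1–3 to any sequence of steps of the relevant kind. This includes subsequences, as in the proofs of [5], and constant sequences. The constant case shows that

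$$q_k>0\quad\text{in every line search.} \tag{2}$$

Indeed, $q_k$ is a sum of two nonnegative terms. If it vanished, we would get $s_k=d_k=0$, $\lambda_k=0$ and $g_k=0$, and Step 2 would have stopped the run. Strict descent is also used in [5, Lemmas 3.1(b) and 3.3], and without it a line search need not end. Remark 3.4 shows that (2) can be dropped for infinite runs under the printed test.

## 3 Convergence analysis

We first verify that the algorithm is well defined. Since $H$ is uniformly continuous on bounded sets, Taylor's formula with increment $t^2s_k+td_k$ gives

$$f(x_k+t^2s_k+td_k)=f(x_k)+t\,g_k^Td_k-t^2q_k+o(t^2)\qquad(t\downarrow0), \tag{3}$$

uniformly for $(x_k,s_k,d_k)$ in a bounded set. Step 5 is always entered with $k=\ell$, so that $f(x_k)=Z_j\le F_j$. As $g_k^Td_k\le0$ and $\gamma<1$, (2) and (3) show that every line search ends.

The index $\ell$ never decreases. It increases after at most $N$ unit steps, by at most $N$, and $\ell\le k\le\ell+N$ throughout. The points $x_0,\dots,x_\ell$ are never overwritten. In an infinite run, therefore, every $x_k$ has a final value.

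From now on $x_k$ denotes this final value, and $s_k,d_k,\alpha_k$ describe the step producing the final $x_{k+1}$. We let $R_k$ be the reference value $F_j$ in force at that step, and $\mathcal L$ the set of $k$ for which it is a line search step. Points discarded by failed checks are treated at the end of the proof of the theorem.

The first lemma collects what follows directly from the updating rules.

**Lemma 3.1** *In an infinite run of Algorithm NMS:*

(a) *$\{R_k\}$ is nonincreasing and has a finite limit $F_*$, with $F_*<R_k\le f(x_0)$ for all $k$;*

(b) *$R_k=f(x_{p(k)})$, where $p(k)$ is among the $M+1$ largest recorded indices not exceeding $k$; in particular, $0\le k-p(k)\le N(M+1)$;*

(c) *$\{x_k\}$, $\{s_k\}$ and $\{d_k\}$ are bounded, and $\|s_k\|+\|d_k\|\to0$ as $k\to\infty$ outside $\mathcal L$.*

**Proof** Each new record satisfies $Z_{j+1}<F_j$, by the definition of a check or by (2). Hence (1) gives

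$$F_{j+1}\le\max\{Z_{j+1},F_j\}=F_j,\qquad F_{j+M+1}\le\max\{Z_{j+1},\dots,Z_{j+M+1}\}<F_j .$$

All recorded points thus lie in $\Omega_0$, where $f$ is bounded below, and (a) follows.

Part (b) restates (1), together with the fact that $k-\ell$ and the increments of $\ell$ are at most $N$.

Every iterate lies within $N\Delta_0$ of a recorded point, so $\{x_k\}$ is bounded. On $\mathcal L$ the directions are bounded by Condition 1. Outside $\mathcal L$ they tend to zero, because each unit step multiplies $\Delta$ by $\beta$. □

The second lemma is the dichotomy described in the introduction.

**Lemma 3.2** *In an infinite run of Algorithm NMS, let $x_k\to y$ along an infinite index set $K$.*

(a) *If $y\in S$, then $x_{k+1}\to y$ along $K$.*

(b) *If $y\notin S$, then for all large $k\in K$ the point $x_{k+1}$ is recorded and $f(x_{k+1})<F_*$.*

**Proof** (a) It suffices to show that $s_k,d_k\to0$ along $K$. Outside $\mathcal L$ this is Lemma 3.1(c). Along $K\cap\mathcal L$ we have $g_k\to0$ and $\lambda_k\to0$, and the directions are bounded. Therefore

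$$g_k^Ts_k\to0,\qquad 0\ge d_k^TH_kd_k\ge\lambda_k\|d_k\|^2\to0 ,$$

and Conditions 1 and 3 give $s_k,d_k\to0$.

(b) Suppose that $s_k,d_k\to0$ along an infinite subset of $K$. Along it, $\lambda_k\to0$ by Condition 3, and $g_k\to0$ by Condition 1 on $\mathcal L$ and by Condition 2 outside $\mathcal L$. This would put $y$ in $S$. So $\|s_k\|+\|d_k\|$ is bounded away from zero for large $k\in K$.

By Lemma 3.1(c), all large $k\in K$ then belong to $\mathcal L$, and so $x_{k+1}$ is recorded. They also satisfy $q_k\ge\eta$ for some $\eta>0$, since $q_k\to0$ along a subsequence would force $s_k,d_k\to0$ by Conditions 1 and 3.

Using (3), $g_k^Td_k\le0$ and $f(x_k)\le R_k$, choose $\tau\in(0,1]$ such that, for all these $k$ and all $t\in(0,\tau]$,

$$f(x_k+t^2s_k+td_k)\le R_k-t^2q_k+(1-\gamma)\eta t^2\le R_k-\gamma t^2q_k .$$

No trial step $t\le\tau$ is rejected, so $\alpha_k\ge\sigma_1\tau$ and

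$$f(x_{k+1})\le R_k-\gamma(\sigma_1\tau)^2\eta .$$

Since $R_k\to F_*$, the right side is eventually less than $F_*$. □

These two lemmas yield Theorem 3.4 of [5].

**Theorem 3.3** *Let $f$ be twice continuously differentiable, let $\Omega_0$ be compact, and let Algorithm NMS be run with the stopping test and direction conditions of Section 2. Either it stops at a point where $g$ vanishes and $H$ is positive semidefinite, or it generates an infinite sequence $\{x_k\}$ with the following properties.*

(a) *The sequence lies in a compact set. Each limit point $x_*$ belongs to $\Omega_0$, satisfies $g(x_*)=0$, has $H(x_*)$ positive semidefinite, and is not a local maximum point of $f$.*

(b) *If $H$ is nonsingular at some limit point, then the whole sequence converges to that point, which is a local minimum point of $f$.*

**Proof** A finite run ends in $S$ by Step 2. Consider an infinite run. It is bounded by Lemma 3.1(c).

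(a) Let $x_*$ be a limit point. By boundedness, there is an infinite set $K$ along which

$$x_{k-i}\to y_i\quad(i=0,\dots,M),\qquad y_0=x_* .$$

Suppose that no $y_i$ lies in $S$. By Lemma 3.2(b), for large $k\in K$ the $M+1$ points $x_{k-M+1},\dots,x_{k+1}$ are all recorded and have values below $F_*$. By Lemma 3.1(b), $R_{k+1}$ is one of these values, which contradicts Lemma 3.1(a). So some $y_i$ lies in $S$, and Lemma 3.2(a) gives $y_i=y_{i-1}=\dots=y_0$. Hence $x_*\in S$.

Lemma 3.2(a) now applies to every convergent subsequence. As $\{x_k\}$ is bounded, this means that

$$x_{k+1}-x_k\to0. \tag{4}$$

Since $k-p(k)$ is bounded, (4) gives $x_{p(k)}\to x_*$ along $K$. Therefore

$$f(x_*)=\lim_{k\in K}f(x_{p(k)})=F_*,\qquad\text{while}\qquad F_*<f(x_{p(k)})\le f(x_0).$$

Thus $x_*\in\Omega_0$, and $x_*$ is a limit of points with larger function values, so it is not a local maximum point.

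(b) Let $H(x_*)$ be nonsingular. By (a) it is positive definite, so $x_*$ is a strict local minimum point and an isolated zero of $g$. Choose $\rho>0$ such that $g$ has no other zero in the ball $\|x-x_*\|\le2\rho$. By (a), this ball contains no other limit point.

For all large $k$, the point $x_k$ therefore avoids the compact shell $\rho\le\|x-x_*\|\le2\rho$, and $\|x_{k+1}-x_k\|<\rho$ by (4). Some such $x_k$ satisfies $\|x_k-x_*\|<\rho$, and no later step can cross the shell. The sequence thus stays in a ball where $x_*$ is its only limit point, and so it converges to $x_*$.

Finally, consider a point discarded by a failed check. It lies within $N\Delta$ of the point $x_\ell$ to which the algorithm returns, where $\Delta$ is the threshold at the start of the abandoned unit steps. If there are infinitely many discarded points, then $\ell\to\infty$ and $\Delta\to0$ along them. Inserting them into the sequence therefore affects neither its boundedness, nor its limit points, nor its convergence. □

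**Remark 3.4** For an infinite run under the test printed in [5], assertions (a) and (b) hold even if Conditions 1–3 are assumed only along subsequences, so that (2) may fail. Lemma 3.1(a) then holds with $F_*\le R_k$, which suffices everywhere except for the exclusion of maxima. There we still have $x_{p(k)}\to x_*$ and $f(x_{p(k)})\ge f(x_*)$. If $x_*$ were a local maximum point, then so would be $x_{p(k)}$ for large $k\in K$. Its gradient would vanish, and the run would have stopped.

**Remark 3.5** The inclusion $x_*\in S$ and assertion (b) remain true if the periodic check in Step 3 is deleted. Each $x_k$ still has a final value, because every failed check is followed by an increase of $\ell$. The iterates stay within $\Delta_0/(1-\beta)$ of $\Omega_0$, and $R_k$ is nonincreasing with a finite limit $F_*\le R_k$. The proofs of these two assertions use neither the strict inequality in Lemma 3.1(a) nor the bound on $k-p(k)$.

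## 4 Conclusions

We have proved the convergence theorem of [5] from the updating rules, one Taylor estimate and a single-step dichotomy. The thinning of the evaluated iterates [5, Lemma 3.2] reduces to the observation in Lemma 3.1(b). The simultaneous induction on steps and function values, and its transfer to the whole sequence [5, Lemma 3.3], are not needed at all. The Armijo test is analyzed quantitatively only once, in Lemma 3.2(b).

The saving comes from using Conditions 1 and 3 in both directions. They ensure that small search directions occur only near $S$, and they also force the directions to be small near $S$. The second fact carries stationarity forward through the memory window without reference to function values.
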